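# Consistent Optimality Radii and the Smoothed Sample Complexity of Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Ok, Li and Chen bounded the sample complexity of combinatorial pure exploration with $m$ arms by $\mathbf H_\Lambda=\sum_i\Lambda_i^{-2}$, where $\Lambda_i$ is the consistent optimality radius of arm $i$. Some instances need that many samples. We ask whether this dependence on the radii survives a Gaussian perturbation of size $\sigma$ of the arm parameters. For rewards affine in the parameters, it does not. For every decision class, with high probability and up to logarithmic factors, $\mathbf H_\Lambda$ can be replaced by
$$\mathbf H_\sigma=\max_i\frac1{\Lambda_i^2}+\frac1\sigma\sum_i\frac1{\Lambda_i}.$$
Both terms are necessary. In particular, the smoothed sample complexity of combinatorial pure exploration with linear rewards is $\tilde\Theta(m^2/\sigma^2)$, although $\mathbf H_\Lambda$ can be of order $m^3/\sigma^2$. For general continuous and separable rewards, $\mathbf H_\Lambda$ remains necessary after the perturbation, up to a logarithmic factor.

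## 1 Introduction

In combinatorial pure exploration, a player samples $m$ arms to learn which decision in a finite class has the largest reward. Chen et al. [2] introduced the problem with linear rewards over sets of arms (CPE-L). Huang et al. [1] extended it to continuous and separable rewards (CPE-CS). They assigned to arm $i$ the radius $\Lambda_i$, the smallest $\ell_\infty$ change of the parameters that alters coordinate $i$ of the optimal decision. Their algorithm COCI takes $\tilde O(\mathbf H_\Lambda)$ samples at constant confidence, and their lower bound shows that $\mathbf H_\Lambda$ is needed in the worst case.

That lower bound, adapted from [3], places the parameter vector almost equally close to exponentially many competing decisions. This suggests a question: *how do the radii determine the sample complexity when the parameters are not placed so exactly?*

We answer it in the smoothed model of Spielman and Teng [6]. An adversary chooses the decision class, the reward function and a nominal parameter vector. Each parameter then receives independent $N(0,\sigma^2)$ noise. The algorithm must remain correct on every instance, and only its cost is measured on the perturbed one.

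For affine rewards, which include CPE-L and both applications of [1], the answer is $\mathbf H_\sigma$, evaluated at the perturbed instance. For example, if all radii are of order $\Lambda\le\sigma/m$, the cost falls from $m/\Lambda^2$ to $1/\Lambda^2$, a number of samples that every algorithm needs. The proof measures hardness by the value of a stochastic control problem. This value satisfies a differential inequality, which we integrate by parts against the perturbation.

Our contributions are (a) the upper bound $\mathbf H_\sigma$, attained with a maximization oracle and without knowledge of $\sigma$, (b) lower bounds showing that both terms are needed and that affinity cannot be dropped, and (c) the smoothed sample complexity of CPE-L up to logarithmic factors.

**Related Work.** For CPE-L, Chen et al. [3] prove an instance lower bound $\rho^*\log\delta^{-1}$ and an upper bound of roughly $\rho^*\log(|\mathcal Y|/\delta)$, where $\mathcal Y$ is the decision class. They show that the overhead $\log|\mathcal Y|$, which can be of order $m$, is unavoidable in general. Cao and Krishnamurthy [4] refine the union bound.

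The closest work is that of Katz-Samuels et al. [5], whose algorithms attain a Gaussian-width hardness $\gamma^*$. Their general estimate is $\gamma^*=O(\rho^*\min\{m,\log|\mathcal Y|\})$. Our algorithm uses their idea of optimizing a Gaussian design through the oracle, together with exploration followed by verification as in [3]. The main new step is the bound on the hardness, which also gives $\gamma^*=\tilde O(m+\mathbf H_\sigma)$ on perturbed instances.

Isolation lemmas show that perturbation separates the best decision from its competitors [7, 8]. Friedlander [9] recently gave smoothed bounds for stability radii over 0/1 polytopes. Such results bound the radii, but this alone cannot yield our theorem, because $\mathbf H_\Lambda$ itself can exceed the true complexity by a factor of nearly $m$ (Section 5).

## 2 Problem Definition

There are $m\ge2$ arms with unknown parameters $\theta^*\in\mathbb R^m$, and a finite class $\mathcal Y\subset\mathbb R^m$ of at least two decisions. Except in Theorem 3, the reward is *affine*:
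$$r(\theta;y)=\langle\theta,y\rangle-c(y),$$
where $c$ is arbitrary. Rewards $\sum_i a_i(y_i)\theta_i-c(y)$ with injective $a_i$ take this form after relabeling. We scale the reward so that $1\le\|y-y'\|_1\le\kappa$ for distinct decisions, with $\kappa$ known.

An oracle returns $\phi(x)\in\arg\max_y r(x;y)$ for any $x\in\mathbb R^m$, and $V(x)=\max_y r(x;y)$. We assume that $y^*=\phi(\theta^*)$ is the unique optimum and put $\mathrm{gap}(y)=r(\theta^*;y^*)-r(\theta^*;y)$. An algorithm is *$\delta$-correct* if it returns $y^*$ with probability at least $1-\delta$ on every such instance. Throughout, $\delta\le0.1$.

Let $g$ denote a standard Gaussian vector and $\odot$ the coordinatewise product. Write $\xi\preceq\xi'$ if $\mathbb E\psi(\xi)\le\mathbb E\psi(\xi')$ for all convex $\psi$. Observations of arm $i$ are i.i.d. with mean $\theta_i^*$ and error $\preceq N(0,1)$. This covers unit-variance Gaussian arms and all $[0,1]$-valued observations (Appendix A.2).

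**Definition 1.** The *consistent optimality radius* [1] of arm $i$ at $\theta$ is
$$\Lambda_i=\inf\{\|x-\theta\|_\infty:x\in\mathbb R^m,\ \phi_i(x)\ne\phi_i(\theta)\}.$$
Put $\Lambda=\min_i\Lambda_i$, $\ \mathbf H_\Lambda=\sum_i\Lambda_i^{-2}$ and $\mathbf H_\sigma=\Lambda^{-2}+\sigma^{-1}\sum_i\Lambda_i^{-1}$. We use the conventions $1/\infty=0$ and $\infty\cdot0=0$.

In [1], $x$ ranges over $[0,1]^m$. The two radii agree whenever ours is smaller than the distance from $\theta$ to the boundary of that cube.

A *$\sigma$-smoothed instance* has $\theta^*=\bar\theta+\sigma g$ for an arbitrary fixed $\bar\theta$. Its optimum is almost surely unique. For bounded arms, the guarantees below apply to those draws that are feasible parameters.

## 3 Solving Smoothed Instances

For $s\in(0,1]^m$, let $\mathrm{Est}(s)$ be the vector of empirical means of $\lceil s_i^{-2}\rceil$ fresh observations of each arm $i$. The designs of budget $B$ form the compact convex set $\mathcal S_B=\{s\in(0,1]^m:\sum_i s_i^{-2}\le B\}$.

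> **Algorithm 1: Design-and-Vote (DV).** Input: $\delta$, $\kappa$, oracle $\phi$.
>
> 1. **for** $j=1,2,\dots$ **do**
> 2. $\quad B\leftarrow2^jm$; $\ \varepsilon\leftarrow1/(400\sqrt B)$; $\ s\leftarrow(1,\dots,1)$
> 3. $\quad$ **repeat** $L=\lceil\log_2(2\kappa m/\varepsilon)\rceil$ **times**
> 4. $\qquad\hat\theta\leftarrow\mathrm{Est}(s)$
> 5. $\qquad s\leftarrow$ a minimizer over $\mathcal S_B$ of $\mathbb E_gV(\hat\theta+4s\odot g)$, up to expected error $\varepsilon$
> 6. $\quad N\leftarrow\lceil50\ln(2j^2/\delta)\rceil$; draw $N+1$ independent votes $\phi(\mathrm{Est}(s)+s\odot g)$
> 7. $\quad$ **if** at least $0.8N$ of the last $N$ votes equal the first vote, **return** it

Let $T$ be the number of samples, and put $\lambda=\ln(m\kappa(1+\Lambda^{-1}))$. The expectation of $T$ is always taken with $\theta^*$ fixed.

**Theorem 1.** *DV is $\delta$-correct, and on every instance*
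$$\mathbb ET=O\big((m+\mathbf H_\Lambda)\,\lambda\,(\lambda+\ln\delta^{-1})\big).$$
*For every $\bar\theta$, $\sigma>0$ and $\eta\in(0,0.1]$, a $\sigma$-smoothed instance satisfies, with probability at least $1-\eta$,*
$$\mathbb ET=O\big((m+\mathbf H_\sigma\ln m\,\ln\eta^{-1})\,\lambda\,(\lambda+\ln\delta^{-1})\big).$$
*The implied constants are absolute.*

The analysis works with the *cells* $K=\{x:r(x;y)=V(x)\}$, one for each $y\in\mathcal Y$. A cell is a convex polyhedron, and $y$ is uniquely optimal exactly on its interior $K^\circ$. On $K^\circ$, each $\Lambda_i$ is the $\ell_\infty$ distance to a fixed set, and $\Lambda$ is the distance to $\partial K$. The following is a geometric form of Lemma 2 of [1].

**Lemma 1.** *If $\theta\in K^\circ$ and $|z_i|<\Lambda_i(\theta)$ for all $i$, then $\theta+z\in K$. Consequently, $\sum_i\Lambda_i|y_i-y_i^*|\le\mathrm{gap}(y)$ at $\theta^*$.*

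An estimate with standard deviation $s_i$ costs $s_i^{-2}$ samples. We relax the search for the cheapest estimate that stays in $K$ by letting the noise level react to the noise already drawn.

**Definition 2.** Let $W$ be a standard Brownian motion in $\mathbb R^m$. A *plan* for $x\in K^\circ$ is a bounded, progressively measurable process $\alpha(t)\in(0,\infty)^m$ such that $x+\int_0^1\alpha\odot dW\in K$ almost surely. Its *cost* is $\mathbb E\int_0^1\sum_i\alpha_i(t)^{-2}dt$. The *diffusion hardness* $\Gamma(x)$ is the infimum of these costs.

**Lemma 2.** *We have $\Gamma\le64\,\mathbf H_\Lambda$. Unless $\Gamma\equiv0$ on $K^\circ$, the function $u=\frac12\ln\Gamma$ is finite and convex there, and its partial derivatives satisfy, almost everywhere,*
$$\sum_i\Lambda_i|u_i|\le1,\qquad\sqrt\Gamma\le2\sum_i\sqrt{u_{ii}}.\tag{1}$$

The relaxation loses only a logarithmic factor.

**Lemma 3.** *Let $\theta\in K^\circ$. Let $R$ be convex, $\kappa$-Lipschitz for $\ell_\infty$, and zero on $K-\theta$. For each integer $k\ge1$ there is $s\in(0,1]^m$ with*
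$$\sum_i s_i^{-2}\le2m+512k\,\Gamma(\theta),\qquad\mathbb ER(8s\odot g)\le8\kappa m\,e^{-k/8}.$$

These three lemmas are proved in Appendix A.1. The second inequality in (1) says that $\Gamma$ can be large only where its logarithm is strongly curved. The first bounds the slope of that logarithm, so strong curvature must be rare. The key lemma makes this precise.

**Lemma 4.** *For a $\sigma$-smoothed instance and $\eta\in(0,0.1]$, with probability at least $1-\eta$,*
$$\Gamma(\theta^*)\le500\,\ln(1+m)\,\ln(1/\eta)\,\mathbf H_\sigma(\theta^*).$$

*Proof.* Write $H=\mathbf H_\sigma$, $\ell=\ln(1+m)>1$ and $p=\ln(1/\eta)>2$. Put $Z=\sqrt{\Gamma/H}$, so that $Z\le8\sqrt m$ by Lemma 2. We bound the $p$-th moment of $Z$. Fix a cell with $\Gamma\not\equiv0$. Pointwise statements below hold almost everywhere on $K^\circ$.

*Step 1: a pointwise bound.* By (1) and Cauchy–Schwarz,
$$\sum_i|u_i|\le\frac1\Lambda\le\sqrt H,\qquad\sum_i\sqrt{|u_i|/\sigma}\le\Big(\sum_i\frac1{\sigma\Lambda_i}\Big)^{1/2}\le\sqrt H.\tag{2}$$
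Define
$$a=\frac1{m\Lambda},\qquad w_i=a+|u_i|+\sqrt{|u_i|/\sigma},\qquad\chi=\frac{Z^{p-1}}{\sqrt H}=e^{(p-1)u}H^{-p/2}.$$
Then $\sum_iw_i\le3\sqrt H$. For any $A>0$ we have $2\sqrt{u_{ii}}\le Aw_i+u_{ii}/(Aw_i)$. Multiplying the second inequality of (1) by $\chi$ gives
$$Z^p\le3AZ^{p-1}+\frac\chi A\sum_i\frac{u_{ii}}{w_i}.\tag{3}$$

The finite radii are 1-Lipschitz for $\ell_\infty$, so their gradients have $\ell_1$ norm at most 1. Hence $\|\nabla\ln a\|_1\le1/\Lambda$ and $\|\nabla\ln H\|_1\le2/\Lambda$. Together with (2), this gives
$$\chi\|\nabla\ln a\|_1\le Z^{p-1},\qquad\|\nabla\chi\|_1\le(2p-1)Z^{p-1}.\tag{4}$$

*Step 2: integration by parts.* Let
$$\Psi_i=\int_0^{u_i}\frac{dz}{a+|z|+\sqrt{|z|/\sigma}}.$$
Dropping terms of the denominator and using $|u_i|\le ma$, we obtain two bounds:
$$|\Psi_i|\le\ell,\qquad|\Psi_i|\le2\sqrt{\sigma|u_i|}.\tag{5}$$

Consider a chord of $K^\circ$ parallel to the $i$-th axis. Along it, $u_i$ is nondecreasing. The derivative of the integral $\Psi_i$ with respect to $a$ has absolute value at most $\int_0^\infty(a+z)^{-2}dz=1/a$. Therefore, as measures on the chord,
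$$d\Psi_i\ge\big(u_{ii}/w_i-|\partial_i\ln a|\big)\,dx_i.$$

Let $f$ be the density of $\theta^*$. Integrate this inequality against $\chi f$, and integrate its left side by parts. There are no boundary terms: $\Psi_i$ is bounded, $\chi\le(8\sqrt m)^{p-1}\Lambda$, and $\Lambda f\to0$ at both ends of the chord, whether finite or infinite.

We have $|\partial_if|=f|g_i|/\sigma$ at $\bar\theta+\sigma g$. Using (5) and integrating over the chords,
$$\int_K\chi\frac{u_{ii}}{w_i}f\le\int_K\Big(\chi|\partial_i\ln a|+\ell|\partial_i\chi|+2\chi|g_i|\sqrt{|u_i|/\sigma}\Big)f.$$
Sum over $i$ and apply (2) and (4). The result is
$$\int_K\chi\sum_i\frac{u_{ii}}{w_i}f\le\int_KZ^{p-1}\big(2p\ell+2\|g\|_\infty\big)f.\tag{6}$$

*Step 3: moments.* Combine (3) with (6) and sum over the cells. Hölder's inequality gives
$$\|Z\|_p\le3A+A^{-1}\big(2p\ell+2\,\big\|\|g\|_\infty\big\|_p\big).$$
The last norm is at most $\big\|\|g\|_\infty\big\|_{p\ell}\le m^{1/(p\ell)}\sqrt{p\ell}\le1.2\,p\ell$. Taking $A=\sqrt{p\ell}$ yields $\|Z\|_p\le8\sqrt{p\ell}$. By Markov's inequality, $Z^2\le64e^2p\ell<500p\ell$ except with probability $e^{-p}=\eta$. ∎

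These lemmas also bound the hardness of [5], which is
$$\gamma^*=\inf_s\Big(\sum_is_i^{-2}\Big)\big(\mathbb EF(s\odot g)\big)^2,\qquad F(z)=\max_{y\ne y^*}\frac{\langle y-y^*,z\rangle}{\mathrm{gap}(y)}.$$
Apply Lemma 3 to the 1-Lipschitz function $R=\Lambda(F-1)_+$, with $k=O(\lambda)$. This gives $\gamma^*=O(m+\lambda\Gamma)$, to which Lemma 4 applies.

Neither term of $\mathbf H_\sigma$ can be removed. Our lower bounds concern unit-variance Gaussian arms. Put $\beta=\ln(1/(2.4\delta))$.

**Theorem 2.** *(a) On every instance, every $\delta$-correct algorithm has $\mathbb ET\ge2\beta\Lambda^{-2}$.*

*(b) Let $q\ge16$ and $b\ge\log_2(2q)$ be integers, and let $m=qb$. There is a class $\mathcal Y\subseteq\{0,1\}^m$ with $c=0$ and $|\mathcal Y|\ge2^{b/4}/q$ that has the following property. For every $\sigma$, the $\sigma$-smoothed instance at $\bar\theta=(\frac12,\dots,\frac12)$ satisfies, with probability at least $3/4$,*
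$$\Lambda\ge\frac\sigma{30b},\qquad\mathbf H_\sigma\le\frac{90\,mb}{\sigma^2},\qquad\mathbf H_\Lambda=\Omega\Big(\frac{mb^2}{\sigma^2\ln^2q}\Big),$$
*and every $\delta$-correct algorithm has $\mathbb ET=\Omega\big(\beta\,mb/(\sigma^2\ln^2q)\big)$ on it.*

For large $q$, the lower bound in (b) far exceeds $\beta\Lambda^{-2}$. So the second term of $\mathbf H_\sigma$ is needed, and it is tight up to logarithms across the range of $b$. Moreover,
$$\mathbf H_\sigma\le\tfrac32\Lambda^{-2}+\tfrac12m^2/\sigma^2.$$
Thus, for $\sigma\le1$, DV is instance-optimal on smoothed instances up to logarithmic factors and an additive $m^2/\sigma^2$, however small the radii are.

Continuity and separability alone do not give these improvements.

**Theorem 3.** *For infinitely many $m$ and every $\sigma$, there is a CPE-CS problem with $\mathcal Y\subseteq\{0,1\}^m$ such that, for any $\bar\theta$, the following holds with probability at least $0.9$. The smoothed instance has $\mathbf H_\sigma=O(m^2/\sigma^2)$ and $\mathbf H_\Lambda=\Theta(m^3/\sigma^2)$, and every $\delta$-correct algorithm has $\mathbb ET=\Omega(\beta\mathbf H_\Lambda/\ln m)$.*

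### 3.1 Implementing the Minimization in Line 5

The objective is convex in $s$. For any fixed $y^0\in\mathcal Y$, one oracle call gives the unbiased subgradient $4g\odot(\phi(\hat\theta+4s\odot g)-y^0)$, whose second moment is at most $16\kappa^2m$. The set $\mathcal S_B$ has diameter at most $\sqrt m$. Averaged projected stochastic gradient descent therefore has expected error at most $4\kappa m/\sqrt n$ after $n$ steps. Hence line 5 takes $O(\kappa^2m^2B)$ oracle calls and no samples. Bi-monotonicity, which [1] uses to implement COCI, is not required.

## 4 Applications

To express $\mathbf H_\sigma$ through the size of the problem, we use an isolation lemma in the spirit of [7, 9]. Let $k_i$ be the number of values that $y_i$ takes on $\mathcal Y$, and let $Q=\sum_ik_i$.

**Lemma 5.** *With probability at least $1-\eta$, a $\sigma$-smoothed instance has $\Lambda\ge\eta\sigma/Q$, and hence $\mathbf H_\sigma\le2Q^2/(\eta\sigma)^2$.*

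In this section and the next, $\sigma\le1$, and $\tilde O$ also hides $\ln\delta^{-1}$.

### 4.1 Water Resource Planning

In the planning problem of [1], $y_i\in\{0,\dots,k\}$ is the amount of pollutant removed at source $i$. The reward is $\langle\theta,y\rangle-\sum_if_i(y_i)$. It is affine in $\theta$ for arbitrary costs $f_i$ and arbitrary constraints, with $\kappa\le mk$. With probability at least $1-2\eta$, DV needs $\tilde O((mk/\eta\sigma)^2)$ samples. The guarantee of COCI combined with Lemma 5 is larger by a factor $m$.

### 4.2 Partitioned Opinion Sampling

Here $k$ interviews are divided among groups of sizes $n_i$, with $\sum_in_i=n$. The aim is to minimize $\sum_in_i^2\theta_i/y_i$, where $\theta_i$ is the variance within group $i$. Relabeling $y_i$ as $-k^2n_i^2/y_i$ gives an affine reward with $\kappa\le k^2n^2$ and $Q\le mk$. Two opinions $X,X'$ from a group give the unbiased observation $(X-X')^2/2\in[0,1]$. Theorem 1 and the bound of Section 4.1 therefore apply.

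## 5 Applying DV to CPE-L

In CPE-L we have $\mathcal Y\subseteq\{0,1\}^m$ and $c=0$, so $\kappa\le m$ and $Q\le2m$. Theorem 1 and Lemma 5 give the first statement below. Theorem 2(b) with $q=16$ gives the second.

**Corollary 1.** *For every CPE-L class and every $\bar\theta$, with probability at least $1-2\eta$, DV solves the $\sigma$-smoothed instance with $\tilde O(m^2/(\eta\sigma)^2)$ expected samples and polynomially many oracle calls. For some classes, with probability at least $3/4$, every $\delta$-correct algorithm needs $\Omega(\beta m^2/\sigma^2)$ samples.*

On the latter instances, $\mathbf H_\Lambda=\Omega(m^3/\sigma^2)$. The guarantee of COCI is therefore cubic in $m$. So is that of CLUCB [2], whose hardness is at least $\mathbf H_\Lambda$ by Lemma 4 of [1]. So is the bound $\rho^*\log|\mathcal Y|$ of [3], because $\log|\mathcal Y|=\Omega(m)$ and our lower-bound proof shows $\rho^*=\Omega(m^2/\sigma^2)$.

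## 6 Future Work

The measure $\mathbf H_\sigma$ is tight as a bound over all classes, but individual classes can be easier when $\Lambda\gg\sigma/m$. It remains open whether one algorithm is nearly instance-optimal on smoothed instances in that range. The exact logarithmic factors are also unknown. Finally, the reward in Theorem 3 oscillates on a scale far below $\sigma$, and Theorem 1 may extend to nonlinear rewards that vary slowly at scale $\sigma$.

## References

[1] W. Huang, J. Ok, L. Li, W. Chen. Combinatorial pure exploration with continuous and separable reward functions and its applications. IJCAI 2018. arXiv:1805.01685.

[2] S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NIPS 2014.

[3] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT 2017.

[4] T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. COLT 2019.

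[5] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS 2020.

[6] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

[7] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[8] N. Ta-Shma. A simple proof of the isolation lemma. ECCC, 2015.

[9] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

[10] B. Hajek. Mean stochastic comparison of diffusions. Z. Wahrsch. Verw. Gebiete, 1985.

[11] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[12] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.

# Appendix

## A Proofs for Section 3: Solving Smoothed Instances

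### A.1 Proofs for the Properties of $\Lambda_i$ and $\Gamma$

*Proof of Lemma 1.* Let $y=\phi(\theta)$ and $z_i(t)=\mathrm{sign}(z_i)\min(t,|z_i|)$ for $t\ge0$. The function $h(t)=V(\theta+z(t))-r(\theta+z(t);y)$ is continuous and piecewise linear, with $h(0)=0$. Outside finitely many $t$,
$$h'(t)=\sum_{i:|z_i|>t}\mathrm{sign}(z_i)\big(\phi_i(\theta+z(t))-y_i\big).$$
Each term vanishes, since $\|z(t)\|_\infty\le t<\Lambda_i$. So $h\equiv0$ and $\theta+z\in K$. For the consequence, let $z_i$ tend to $\Lambda_i\,\mathrm{sign}(y_i-y_i^*)$. ∎

*Proof of Lemma 2.*

*Upper bound.* In one dimension, use stages $j=1,2,\dots$. Stage $j$ has volatility $2^{-j}/\sqrt8$ and ends when the process has moved by $2^{-j}$ from its position at the start of the stage. The total displacement is at most 1.

By the maximal inequality, a stage ends within unit time with probability at most $1/8$. So stage $j$ starts before time 1 with probability at most $8^{1-j}$, and the cost is at most $\sum_j8^{1-j}\cdot8\cdot4^j=64$. Run this in each coordinate, scaled by any $\rho_i<\Lambda_i$. Lemma 1 shows that the result is a plan. Now let $\rho_i\uparrow\Lambda_i$.

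*Concavity.* A convex combination of plans is a plan for the same combination of starting points. The functional $\mathrm{cost}^{-1/2}$ is positively homogeneous of degree one and has convex superlevel sets, so it is concave. Hence $G=\Gamma^{-1/2}$ is concave on $K^\circ$, with values in $(0,\infty]$. It is either identically infinite or everywhere finite. In the latter case, $\Gamma=G^{-2}$ and $u=-\ln G$ are convex.

By Alexandrov's theorem, these functions have second-order Taylor expansions at almost every $x$. Fix such a point. For $z$ as in Lemma 1,
$$0<G(x+z)\le G(x)\big(1-\langle\nabla u(x),z\rangle\big),$$
which proves the first inequality in (1). Also, $G_{ii}\le0$ means $u_i^2\le u_{ii}$. Therefore
$$\Gamma_{ii}=\Gamma(2u_{ii}+4u_i^2)\le6\Gamma u_{ii}.\tag{7}$$

*Dynamic programming.* Fix $v\in(0,\infty)^m$, a closed cube $C\subset K^\circ$ centered at $x$, and $h\in(0,\frac12]$. Run $X_t=x+\sqrt v\odot W_t$ until time $\tau$, the smaller of $h$ and the exit time from $C$. Then follow a nearly optimal plan for $X_\tau$, compressed into $[\tau,1]$. Brownian scaling multiplies its cost by $(1-\tau)^2$.

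The second plan can be chosen measurably. Triangulate $C$ finely, take nearly optimal plans at the vertices, and interpolate linearly. Since the cost is convex and $\Gamma$ is uniformly continuous on $C$, the loss is arbitrarily small. Thus
$$\Gamma(x)\le\mathbb E\Big[\tau\sum_iv_i^{-1}+(1-\tau)^2\Gamma(X_\tau)\Big].$$

As $h\to0$, we have $\Pr[\tau<h]=o(h)$ and $\mathbb E\|X_\tau-x\|^4=O(h^2)$. The Taylor expansion then gives $\mathbb E\Gamma(X_\tau)=\Gamma(x)+\frac h2\sum_iv_i\Gamma_{ii}(x)+o(h)$. It follows that
$$2\Gamma\le\sum_i\big(v_i^{-1}+\tfrac12v_i\Gamma_{ii}\big).$$
Take the infimum over $v$ and use (7) to get $2\Gamma\le\sum_i\sqrt{2\Gamma_{ii}}\le\sqrt{12\Gamma}\sum_i\sqrt{u_{ii}}$. This implies the second inequality in (1). ∎

*Proof of Lemma 3.* Take a plan of cost at most $\Gamma(\theta)+m/(512k)$. Put $X_t=\int_0^t\alpha\odot dW$ and $n_i=\mathbb E\int_0^1\alpha_i^{-2}$. Define $s_i^{-2}=1+512kn_i$, which meets the budget. Let $v_i=64s_i^2$, so $v_i\le\min\{64,1/(8kn_i)\}$.

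The quadratic variation satisfies $\langle X_i\rangle_1=\int_0^1\alpha_i^2\ge(\int_0^1\alpha_i^{-2})^{-1}$. By Markov's inequality, it is at least $1/(2n_i)$ with probability at least $1/2$.

Let $Y$ be the average of $k$ independent copies of $X$. Its coordinates are orthogonal martingales, and $Y_1\in K-\theta$ by convexity. By Hoeffding's inequality, except with probability $e^{-k/8}$, at least $k/4$ copies have variation at least $1/(2n_i)$ in coordinate $i$. Hence
$$\Pr[\langle Y_i\rangle_1<v_i]\le e^{-k/8}.$$

We finish with a comparison argument of the type in [10]. Let $P(z,w)=\mathbb ER(z+\sqrt w\odot g)$. If $R$ is smooth, then $\partial_{w_i}P=\frac12\partial_{z_i}^2P\ge0$. By Itô's formula, $P(Y_t,(v-\langle Y\rangle_t)_+)$ has drift
$$\tfrac12\sum_i\partial_{z_i}^2P\;\mathbf 1\{\langle Y_i\rangle_t\ge v_i\}\,d\langle Y_i\rangle_t\ge0.$$
So it is a submartingale, and mollification extends this to our $R$. Since $R(Y_1)=0$,
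$$\mathbb ER(8s\odot g)=P(0,v)\le\mathbb EP\big(Y_1,(v-\langle Y\rangle_1)_+\big)\le\kappa\sum_i\sqrt{v_i}\,e^{-k/8}\le8\kappa m\,e^{-k/8}.\qquad∎$$

### A.2 Proof of Theorem 1

*The noise condition.* For centered variables, $\xi\preceq g_1$ is equivalent to $\mathbb E(\pm\xi-t)_+\le\mathbb E(g_1-t)_+$ for all $t\ge0$. For a centered $[0,1]$-valued variable, the left side is at most $(1-t)_+^2/4$. The right side is at least $\max\{0.39-t/2,\ 0.08\}$ on $[0,1]$. So bounded observations satisfy the condition.

Replacing observations by Gaussians one at a time shows that $\xi=\mathrm{Est}(s)-\theta^*$ satisfies $\xi\preceq s\odot g$.

*Correctness.* Condition on $s$ and on a first vote $y\ne y^*$. Another vote can equal $y$ only if $\langle y-y^*,\xi+s\odot g\rangle>0$. After division by $\|(y-y^*)\odot s\|_2$, this reads $U+g_0>0$, where $g_0$ is standard normal, $U$ is independent of $g_0$, $\mathbb EU=0$ and $\mathbb EU^2\le1$. Its probability is at most
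$$\frac12+\frac{\mathbb EU_+}{\sqrt{2\pi}}\le\frac12+\frac1{2\sqrt{2\pi}}<0.7.$$
By Hoeffding's inequality, epoch $j$ returns a wrong decision with probability at most $e^{-N/50}\le\delta/(2j^2)$. These probabilities sum to less than $\delta$.

*Convergence of the design.* Let $R(z)=V(\theta^*+z)-r(\theta^*+z;y^*)\ge0$, which meets the hypotheses of Lemma 3. Put $M=m+\Lambda^{-2}+\Gamma(\theta^*)$. Lemma 2 gives $\ln(\kappa M)=O(\lambda)$.

Apply Lemma 3 with $k=\lceil8\ln(8\kappa m/\varepsilon)\rceil$. There is an epoch $j_0$, of budget $O(M\lambda)$, such that every epoch $j\ge j_0$ has $B\ge\Lambda^{-2}$ and admits $s^*\in\mathcal S_B$ with $\mathbb ER(8s^*\odot g)\le\varepsilon$.

In such an epoch, let $s^t$ be the design after $t$ repetitions, and put $\Phi_t=\mathbb ER(2s^t\odot g)$. Then $\Phi_0\le2\kappa m$. If $\xi$ is the error of $\mathrm{Est}(s^t)$, then $\mathbb ER(\pm2\xi)\le\Phi_t$. The objective in line 5 differs from $\mathbb E_gR(\xi+4s\odot g)$ by a term independent of $s$. So convexity gives
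$$\mathbb ER(\xi+4s^{t+1}\odot g)\le\mathbb ER(\xi+4s^*\odot g)+\varepsilon\le\tfrac12\Phi_t+\tfrac32\varepsilon.$$
Using convexity again, together with $R(-\xi)\le\frac12R(-2\xi)$,
$$\Phi_{t+1}\le\tfrac12\mathbb ER(\xi+4s^{t+1}\odot g)+\tfrac12\mathbb ER(-\xi)\le\tfrac12\Phi_t+\tfrac34\varepsilon.$$
Therefore $\Phi_L\le3\varepsilon$.

*Stopping.* A vote is $\phi(\theta^*+z)$, where $z\preceq\sqrt2\,s^L\odot g$ given $s^L$. Hence $\mathbb ER(\sqrt2z)\le3\varepsilon$. If the vote is $y\ne y^*$, then $R(\sqrt2z)\ge(\sqrt2-1)\,\mathrm{gap}(y)\ge0.4\Lambda$. So a vote is wrong with probability at most $7.5\varepsilon/\Lambda<0.02$. By Markov's inequality, the epoch fails to stop with probability at most $0.02+0.02/0.2<1/8$.

Epochs are independent. Epoch $j$ uses at most $c_j=2B(L+N+1)$ samples, and $2c_j\le c_{j+1}\le4c_j$. Summing geometric series gives
$$\mathbb ET=O(c_{j_0})=O\big(M\lambda(\lambda+\ln\delta^{-1})\big).$$
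The two claims now follow from Lemma 2 and Lemma 4, respectively. ∎

### A.3 Proof of Theorem 2

**Fact 1** (from [11, Lemma 1]). *Let a $\delta$-correct algorithm pull arm $i$ an expected $\tau_i$ times under $\theta^*$, with unit-variance Gaussian arms. If $x$ has a unique optimum different from $y^*$, then $\sum_i\tau_i(x_i-\theta_i^*)^2\ge2\beta$.*

For affine rewards, the inequality extends by continuity to every $x$ outside the open cell of $y^*$. Taking a nearest boundary point proves (a). For binary decisions, minimizing over the hyperplane $r(x;y)=r(x;y^*)$ gives
$$\sum_{i:y_i\ne y_i^*}\tau_i^{-1}\le\frac{\mathrm{gap}(y)^2}{2\beta}.\tag{8}$$

*The class.* We use a sparse analogue of the random energy model [12]. Divide the arms into $b$ blocks of size $q$. Let $y^1,y^2,\dots$ be independent, each containing one uniformly random arm from each block. Probabilities are over both these sets and $g$ until the last step.

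Put $\mu(N)=\mathbb E\max_{j\le N}\langle g,y^j\rangle$, so that $0\le\mu(N)\le\sqrt{2b\ln N}$. Let $h=\lfloor b/\log_2(2q)\rfloor\ge b/(2\log_2(2q))$. Then $\mu((2q)^h)\le1.2b$. By the pigeonhole principle, some $N=(2q)^t$ with integer $t\in(h/2,h]$ satisfies
$$\mu(N)-\mu(N/(2q))\le2.4b/h\le D:=5\log_2(2q).$$
Take $\mathcal Y=\{y^1,\dots,y^N\}$, and note that $2^{b/4}\le N\le2^b$. All decisions have size $b$, so $\bar\theta$ does not affect their comparison.

*Many close competitors.* Split the indices into $2q$ equal groups. The best decision of each group has expected gap at most $\sigma D$. With probability at least $0.9$, these gaps sum to at most $20q\sigma D$. In that case at least $q$ group winners have gap at most $\Delta:=20\sigma D$.

*The competitors are spread out.* By the AM–GM inequality, $y^j$ lies in a given set of at most $m/8$ arms with probability at most $8^{-b}$. So the probability that some $q$ distinct indices cover at most $m/8$ arms is at most $N^q2^m8^{-m}\le2^{-m}$. Outside this event, no $q$ indices carry the same set, and hence $|\mathcal Y|\ge N/q$.

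Let $U$ be the union of $q$ of the winners above, with the arms of $y^*$ removed. Then $|U|\ge m/8-b\ge m/16$. By (8) and Lemma 1,
$$\sum_{i\in U}\tau_i^{-1}\le\frac{q\Delta^2}{2\beta},\qquad\sum_{i\in U}\Lambda_i\le q\Delta.$$
Jensen's inequality gives $\mathbb ET\ge2\beta|U|^2/(q\Delta^2)$ and $\mathbf H_\Lambda\ge|U|^3/(q\Delta)^2$. These are the two claimed lower bounds.

*The radii are not too small.* We use a shift as in [8]. Put $\zeta=1/(30b)$ and translate the open cell of each $y$ by $2\zeta\sigma y$. This raises the advantage of $y$ over every $y'$ by $\zeta\sigma\|y-y'\|_1$. So the translated cells are disjoint and lie in $\{\Lambda\ge\zeta\sigma\}$. Therefore
$$\Pr[\Lambda\ge\zeta\sigma]\ge\mathbb E\,e^{-2\zeta\langle g,y^*\rangle-2\zeta^2b}\ge1-2\zeta\mu(N)-2\zeta^2b\ge0.9.$$
On this event, $\mathbf H_\sigma\le(900b^2+30mb)/\sigma^2\le90mb/\sigma^2$.

The three events hold together with probability at least $0.8-2^{-m}\ge3/4$, and they do not depend on $\sigma$. Fix a realization of the sets for which their conditional probability is at least $3/4$. ∎

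### A.4 Proof of Theorem 3

Take $q$ disjoint blocks of $b=\lceil50\ln(10q)\rceil$ arms, so $m=qb$. Let $\mathcal Y$ consist of $0$ and the indicator vectors of the blocks. With $\rho=\sigma/m$, set
$$r(\theta;y)=\sum_iy_i\big(\cos(\theta_i/\rho)-\tfrac12\big).$$
We have $\mathbb E\cos(\theta_i^*/\rho)\le e^{-m^2/2}<0.05$. By Hoeffding's inequality, every block has average cosine at most $1/4$, except with probability $qe^{-b/50}\le0.1$.

On this event, $y^*=0$ and every $\Lambda_i\ge\rho/4$. Moving each coordinate of one block by at most $\pi\rho$ makes all its cosines equal to 1, and that block becomes the unique optimum. So every $\Lambda_i\le\pi\rho$, and the estimates of $\mathbf H_\sigma$ and $\mathbf H_\Lambda$ follow. By Fact 1, each block receives at least $2\beta/(\pi\rho)^2$ expected samples. Summing over the $m/b$ blocks gives $\mathbb ET=\Omega(\beta\mathbf H_\Lambda/\ln m)$. ∎

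## B Proofs for Section 4: Applications

*Proof of Lemma 5.* Fix $t>0$. For each cell, let $K^{(0)}=K^\circ$ and
$$K^{(i)}=\{x:x+[-t,t]e_i\subseteq K^{(i-1)}\}.$$
These sets are convex, and $K^{(m)}=\{x\in K^\circ:\Lambda(x)>t\}$.

A line parallel to $e_i$ meets $K^{(i-1)}\setminus K^{(i)}$ in length at most $2t$. It meets at most $k_i$ open cells, because two decisions with the same $y_i$ have a constant reward difference along it. The conditional density of $\theta^*$ on the line is at most $1/(\sigma\sqrt{2\pi})$. Summing over $i$ gives $\Pr[\Lambda\le t]\le Qt/\sigma$.

Take $t=\eta\sigma/Q$. The bound on $\mathbf H_\sigma$ follows from $m\le Q$. ∎
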